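# Fundamental Limits for AOA-based Localization: A Sharp Iterated-Logarithm Threshold over All Planar Sensor Deployments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the guarantees for source localization from $n$ angle of arrival (AOA) measurements extend when nothing is assumed about the sensor deployment. The noises are i.i.d. with a fixed, known density on the circle that is smooth, positive, symmetric and strictly unimodal, such as a Gaussian reduced modulo $2\pi$. Let $\Lambda$ be the smallest Kullback–Leibler divergence between the source and a candidate at distance at least $\delta$. We first prove that, for every planar deployment, the maximum likelihood (ML) estimator has error below $\delta$ with high probability once $\Lambda\ge(1+\eta)\ln\ln n$. We then show that no estimator can improve the constant. For sources approaching the tips of two facing linear arrays, $\Lambda\ge(1-\eta)\ln\ln n$ at $\delta=n^{-1/2}$, yet every estimator makes a constant error with worst-case probability at least $1/2-o(1)$. We also characterize the planar sensor sequences that admit a consistent estimator, and show that linear growth of the pairwise divergences makes the unconstrained ML estimator consistent, while no sublinear rate does so in general. Finally, the threshold has order $\ln n$ when Gaussian-perturbed angles are kept only modulo $\pi$, and order $\ln\ln n$ in the 3-D azimuth–elevation model with Gaussian elevation noise.

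## 1. Introduction

Locating a transmitter from the directions in which sensors observe it is a basic task in radar, sonar and wireless networks. The attainable accuracy depends strongly on the sensor geometry, which the designer often cannot choose. Sensors may follow a road or a flight path, cluster at many scales, or come close to the source. This paper determines what can be guaranteed for all such deployments at once.

Existing analyses are mainly of two kinds. Local analyses use small errors or the Cramér–Rao lower bound (CRLB). Gavish and Weiss [2] compare bearing-only estimators, Bishop *et al.* [3] characterize favorable geometries, Wang and Ho [4] reduce the bias of pseudolinear solutions, and Shames *et al.* [5] bound the position errors caused by small bearing errors. Large-sample analyses fix the noise level and let $n$ grow. The closest work is that of Hu *et al.* [1]. They assume that the sensors and the source lie in disjoint bounded sets, and that the empirical sensor distribution has a limit not supported on a line. They prove asymptotic localizability, derive the consistency and efficiency of the ML estimator from Jennrich's theory [6], and match it by a bias eliminated least squares (BELS) estimator followed by one Gauss–Newton step.

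These assumptions make the divergence between any two candidate positions grow linearly in $n$. Testing one position against another requires only that the divergence be large. Wu [7] showed that unbounded growth is necessary for consistency in nonlinear regression, and gave sufficient conditions with additional regularity. For arbitrary deployments, standard entropy methods [8, 9] show that a divergence of order $\ln n$ suffices. Compton and Valiant [10] study the analogous gap between testing and estimation in univariate location families, and lose a logarithmic factor for known unimodal densities. To our knowledge, the size of this gap has not been determined for AOA measurements.

For a fixed noise law satisfying Assumption 1 below, we make three contributions.

1. In the plane, we show that the divergence needed over all deployments is $(1+o(1))\ln\ln n$. The ML estimator attains this threshold (Theorem 1). An example with sources approaching the sensors shows that no estimator can lower it (Theorem 2).
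2. We show that a planar sensor sequence admits a consistent estimator exactly when all pairwise divergences tend to infinity (Theorem 3). For the ML estimator over the whole plane, however, the linear growth used in [1] cannot be replaced by any sublinear rate (Theorem 4).
3. We find the order of the threshold in two related models. It is $\ln n$ for angles modulo $\pi$, which are all that BELS uses (Theorem 5). It is $\ln\ln n$ for azimuth and elevation measurements (Theorem 6).

The main difficulty is the upper bound. We prove that candidates with similar bearings split into $O(\ln n)$ groups, each of which looks small from the sensors in an $\ell^2$ sense. The monotonicity of bearings along a segment then gives the exact constant. Several other ingredients are classical. Bounding local entropy through envelopes follows [13], and the truncated mixture argument follows [14]. That logarithmically many nearly independent scales produce an iterated logarithm goes back to Darling and Erdős [11]; see also Hartigan [12].

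Section 2 treats the 2-D scenario, Section 3 the 3-D scenario, and Section 4 concludes. Appendix A contains the proofs and Appendix B the auxiliary results.

**Notation:** We write $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $t\in\mathbb T$, $|t|\in[0,\pi]$ is its distance from zero, and $\|t\|^2=\sum_i|t_i|^2$ on $\mathbb T^n$. The law of the data with source $p$ is $\mathbb P_p$, and $\mathrm{TV}$ is total variation distance. The positive constants $C,c$ may change between occurrences. They depend only on the noise law unless stated otherwise.

## 2. 2-D scenario

### 2.1 Problem formulation

Let $p_1,\dots,p_n\in\mathbb R^2$, $n\ge3$, be known sensor positions, with repetitions allowed. The source $p^o$ belongs to the set of *admissible* points $\Omega_n=\mathbb R^2\setminus\{p_1,\dots,p_n\}$. Sensor $i$ reports

$$a_i=f_i(p^o)+\varepsilon_i \pmod{2\pi},\qquad f_i(p)=\arg(p-p_i).\tag{1}$$

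In [1], the angle is written as the arctangent of a ratio, with real-valued noise. We use circular data so that no branch cut restricts the geometry. Angles modulo $\pi$ are treated in Section 2.5.

**Assumption 1.** The noises are i.i.d. Their density $g$ on $\mathbb T$ is known, independent of $n$, smooth, positive, even, and strictly decreasing on $[0,\pi]$.

This covers von Mises noise. By Jacobi's product formula, it also covers Gaussian noise of any positive variance reduced modulo $2\pi$.

Let $\theta_i(p,q)\in[0,\pi]$ be the angle between $p-p_i$ and $q-p_i$, and put

$$\kappa(t)=\int_{\mathbb T} g(x)\ln\frac{g(x)}{g(x-t)}\,dx,\qquad K_n(p,q)=\sum_{i=1}^n\kappa(\theta_i(p,q)),\qquad D_n(p,q)^2=\sum_{i=1}^n\theta_i(p,q)^2 .$$

Then $K_n$ is the Kullback–Leibler divergence between $\mathbb P_p$ and $\mathbb P_q$, and $D_n$ is a pseudometric. Lemma B1 gives $cD_n^2\le K_n\le CD_n^2$.

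**Definition 1.** The *separation* of $p^o$ at accuracy $\delta>0$ is

$$\Lambda_n(p^o,\delta)=\inf\{K_n(p^o,p):p\in\Omega_n,\ \|p-p^o\|\ge\delta\}.$$

Large separation is necessary for reliable localization, because every event $E$ satisfies the Bretagnolle–Huber inequality [16, Chapter 2]

$$\mathbb P_p(E)+\mathbb P_q(E^c)\ge\tfrac12e^{-K_n(p,q)}.\tag{2}$$

Our question is how much separation is sufficient.

### 2.2 Maximum likelihood estimator

The log-likelihood is $\ell_n(p)=\sum_i\ln g(a_i-f_i(p))$. Its supremum need not be attained, so $\widehat p_n^{\rm ML}$ denotes any estimator with $\ell_n(\widehat p_n^{\rm ML})\ge\sup_{\Omega_n}\ell_n-1$.

For a finite admissible set $A$, define

$$V_i(A)=\max_{p,q\in A}\theta_i(p,q),\qquad V(A)^2=\sum_{i=1}^nV_i(A)^2 .$$

Each sensor chooses its own worst pair here, so $V(A)$ can be much larger than the $D_n$-diameter of $A$. The next lemma controls the difference. The definitions of $\theta_i$, $D_n$ and $V$ apply in $\mathbb R^3$ as well.

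**Lemma 1.** *Consider any $n$ sensors in $\mathbb R^2$ or $\mathbb R^3$. Let $B$ be a finite set that contains no sensor and has $D_n$-diameter at most $R$. The following hold with an absolute constant $C$.*

*(i) $B$ is a union of at most $C\ln(2n)$ sets $A$ with $V(A)\le CR$.*

*(ii) For every $\tau>0$, at most $CR^2/\tau^2$ indices satisfy $V_i(B)>\tau$.*

*(iii) If $B$ consists of a point $o$ and points equidistant from $o$, then $V(B)\le CR$.*

*(iv) If $B$ has Euclidean diameter at most $L$ and distance at least $r>0$ from the sensors, then $V(B)\le C(1+L/r)R$. If $B$ is collinear, then $V(B)\le R$.*

This gives a bound on the entire likelihood surface.

**Proposition 1.** *Under Assumption 1, the following hold for every deployment, every $p^o\in\Omega_n$ and every $x\ge0$.*

*(i) With probability at least $1-Ce^{-x}$,*

$$\ell_n(p)-\ell_n(p^o)\le C(\ln\ln n+x)-cD_n(p,p^o)^2\quad\text{for all }p\in\Omega_n .$$

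*(ii) If $p$ and $p^o$ are restricted to a set of Euclidean diameter at most $L$ at distance at least $r>0$ from the sensors, then $\ln\ln n$ can be replaced by $\ln(2+L/r)$.*

A finer argument yields the exact threshold.

**Theorem 1.** *Under Assumption 1, for every $\eta>0$ there are $C,c>0$, depending only on $\eta$ and $g$, with the following property. For every $n\ge3$, every planar deployment, every $p^o\in\Omega_n$ and every $\delta>0$ such that $\Lambda_n(p^o,\delta)\ge(1+\eta)\ln\ln n$,*

$$\mathbb P_{p^o}\big(\|\widehat p_n^{\rm ML}-p^o\|\ge\delta\big)\le Ce^{-c\Lambda_n(p^o,\delta)} .$$

### 2.3 Lower bound for all estimators

The iterated logarithm is already needed for uniform linear arrays.

**Theorem 2.** *Under Assumption 1, fix $\eta\in(0,1)$. Place $n=2m$ sensors at $[\pm(1+j/m),0]^T$, $j=1,\dots,m$. For all large $m$, there is a finite subset $\mathcal Q$ of the open unit disc such that*

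$$\Lambda_n(q,n^{-1/2})\ge(1-\eta)\ln\ln n\quad\text{for every }q\in\mathcal Q,\tag{3}$$

*while*

$$\inf_{\widehat p}\ \max_{q\in\mathcal Q}\ \mathbb P_q\big(\|\widehat p-q\|\ge\tfrac12\big)\ge\tfrac12-o(1).\tag{4}$$

*The infimum is over all estimators, including those that know $\mathcal Q$. Moreover, the root CRLB is $o(n^{-2/3})$ uniformly on $\mathcal Q$.*

The sources lie slightly off the axis, near the inner tips of the arrays, at $(\ln n)^{1-o(1)}$ distance scales. Each can be tested reliably against any single distant candidate. Nevertheless, the data do not reveal at which end of the gap the source lies.

The distance from $\mathcal Q$ to the sensors tends to zero. This is unavoidable: by Proposition 1(ii), the iterated logarithm disappears on a known bounded region at a fixed positive distance from the sensors.

### 2.4 Asymptotic localizability

Now fix an infinite sensor sequence, which may be unbounded or accumulate anywhere, and let $\Omega=\bigcap_n\Omega_n$. The necessary condition of Kakutani [15] and Wu [7] turns out to be sufficient.

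**Theorem 3.** *Under Assumption 1, there is a sequence of estimators that is consistent in probability at every $p^o\in\Omega$ if and only if*

$$\sum_{i=1}^\infty\theta_i(p,q)^2=\infty\quad\text{for all distinct }p,q\in\Omega .\tag{5}$$

*The estimators may depend on the whole sensor sequence.*

The ML estimator over the whole plane needs much more. The definition of localizability in [1] asks the mean squared angular difference to have a positive limit at each wrong candidate. This is linear growth of $K_n$, and the next theorem shows that the rate cannot be lowered.

**Theorem 4.** *Under Assumption 1, the following hold.*

*(i) If $p^o\in\Omega$ and $\liminf_nK_n(p^o,p)/n>0$ for every $p\in\Omega\setminus\{p^o\}$, then $\widehat p_n^{\rm ML}\to p^o$ almost surely.*

*(ii) For every sequence with $1\le\omega_n=o(n)$, there is a sensor sequence in the annulus $1<\|p\|\le2$ such that $K_n(p,q)/\omega_n\to\infty$ for all distinct $p,q\in\Omega$, and yet, with the source at the origin,*

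$$\limsup_{n\to\infty}\mathbb P_0\big(\|\widehat p_n^{\rm ML}\|>\tfrac12\big)=1 .$$

In part (ii), the sensors are bounded and stay away from the true source. A consistent estimator exists there by Theorem 3.

### 2.5 Angles modulo $\pi$

Pseudolinear least squares and BELS [1] use $a_i$ only through $h_ih_i^T$, where $h_i=[\sin a_i,-\cos a_i]^T$. They are therefore functions of the doubled angles

$$2a_i=2f_i(p^o)+2\varepsilon_i\pmod{2\pi}.\tag{6}$$

Let $\widetilde\kappa$, $\widetilde K_n$ and $\widetilde\Lambda_n$ denote the divergences and the separation for these data. Discarding the orientation raises the threshold exponentially, even when separation is measured in the reduced model.

**Theorem 5.** *Suppose that the noises $2\varepsilon_i$ satisfy Assumption 1, as they do when the $\varepsilon_i$ are i.i.d. centered Gaussian.*

*(i) For every planar deployment and admissible source, if $\widetilde\Lambda_n(p^o,\delta)\ge C\ln n$, then the ML estimator for (6) has error at least $\delta$ with probability at most $Ce^{-c\widetilde\Lambda_n(p^o,\delta)}$.*

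*(ii) Fix $\eta\in(0,1)$. For all large $n$, there are $n$ sensors in $[-1,1]\times\{0\}$ and a finite admissible set $\mathcal Q$ such that $\widetilde\Lambda_n(q,n^{-1/3})\ge(1-\eta)\ln n$ on $\mathcal Q$, while (4) holds for estimators based on (6).*

## 3. 3-D scenario

### 3.1 Problem formulation

Let the sensors lie in $\mathbb R^3$. A point is now admissible if it lies on no vertical line through a sensor. Writing $p_{1:2}$ for the horizontal part of $p$ and $z$ for its height, the measurements are

$$a_i=\arg\big((p^o-p_i)_{1:2}\big)+\varepsilon_i^a\pmod{2\pi},\qquad e_i=\arctan\frac{z^o-z_i}{\|(p^o-p_i)_{1:2}\|}+\varepsilon_i^e .$$

**Assumption 2.** The azimuth noises satisfy Assumption 1. The elevation noises are independent of them and are i.i.d. $\mathcal N(0,\sigma_e^2)$, with fixed known $\sigma_e>0$.

### 3.2 Maximum likelihood estimator and lower bound

Define $K_n$, $\Lambda_n$ and $\widehat p_n^{\rm ML}$ from the joint law of both angles.

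**Theorem 6.** *Under Assumption 2, the following hold.*

*(i) For every deployment and admissible source, if $\Lambda_n(p^o,\delta)\ge C\ln\ln n$, then $\mathbb P_{p^o}(\|\widehat p_n^{\rm ML}-p^o\|\ge\delta)\le Ce^{-c\Lambda_n(p^o,\delta)}$.*

*(ii) The sensors and sources of Theorem 2, placed in the plane $z=0$, satisfy (3) and (4) in the 3-D model.*

Elevation is not monotone along segments, so the proof of Theorem 1 does not give the leading constant here.

## 4. Conclusion

Under Assumption 1, the worst-case separation needed for planar AOA-based localization is $(1+o(1))\ln\ln n$, and the ML estimator attains it. Consistent estimation is possible exactly under (5), whereas a pairwise growth guarantee for the unconstrained ML estimator requires the linear rate. For angles modulo $\pi$ and for the azimuth–elevation model, we have determined the order of the threshold but not its leading constant. We have not addressed whether the threshold can be attained in linear time.

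## Appendix A: Proofs of results

Unless called Euclidean, diameters refer to $D_n$ or to $\|\cdot\|$ on $\mathbb T^n$. Set

$$\Delta(p)=\big(f_i(p)-f_i(p^o)\big)_{i\le n},\qquad Y(t)=\sum_i\ln\frac{g(\varepsilon_i-t_i)}{g(\varepsilon_i)},\qquad Z=Y-\mathbb EY .$$

Then $\ell_n(p)-\ell_n(p^o)=Y(\Delta(p))$, $\mathbb EY(t)=-\sum_i\kappa(t_i)$, and $\|\Delta(p)-\Delta(q)\|=D_n(p,q)$.

A set has *type* $(H,\nu)$, where $H\ge2$, if for all $R\ge1$ and $0<\epsilon\le1$, each of its finite subsets of diameter at most $R$ is a union of at most $H\epsilon^{-\nu}$ sets of diameter at most $\epsilon R$. If a set has types $(H_1,\nu)$ and $(H_2,\nu)$ for two groups of sensors, intersecting the covers gives type $(CH_1H_2,2\nu)$ for their union. In this appendix, $\nu$ is the absolute constant of Lemma B2.

Along a segment that misses $p_i$, the bearing $f_i$ moves monotonically through less than $\pi$. If $p_i$ is inside the segment, the endpoints subtend the maximal angle $\pi$. Hence, by Lemma B1(i), admissible points satisfy

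$$p'\in[p^o,p]\quad\Longrightarrow\quad\theta_i(p^o,p')\le\theta_i(p^o,p),\qquad K_n(p^o,p')\le K_n(p^o,p).\tag{A1}$$

### A.1 Proof of Lemma 1

Assume that $B$ has at least two points. Choose $a,b\in B$ at maximal Euclidean distance $L$. Let $B_a=\{p\in B:\|p-a\|\le\|p-b\|\}$, and define $B_b$ symmetrically. We treat $B_a$ and translate so that $a=0$. For $p\in B_a$, the inequalities $\|p\|\le\|p-b\|\le L$ show that every $x\in[0,p]$ satisfies

$$\|x\|\le L,\qquad 0\le x^Tb\le L^2/2.\tag{A2}$$

Write $\operatorname{sn}(x,y)$ for the sine of the angle between nonzero vectors. It is the operator-norm distance between the projections onto their spans, so it obeys the triangle inequality. Put

$$r_i=\|p_i\|,\qquad w_i(\rho)=\frac{\rho}{r_i+\rho},\qquad v(\rho)=\frac{w(\rho)}{\|w(\rho)\|},\qquad s_i(p)=w_i(\|p\|)\operatorname{sn}(p_i,p).$$

For every $p\ne0$ other than a sensor, the law of sines gives

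$$\theta_i(0,p)\ge\sin\theta_i(0,p)=\frac{\|p\|\operatorname{sn}(p_i,p)}{\|p_i-p\|}\ge s_i(p).\tag{A3}$$

We next reverse this inequality when $\theta_i(0,b)\le1/6$. For such a sensor and any $x$ satisfying (A2), we claim that

$$\|p_i-x\|\ge(r_i+\|x\|)/6.$$

This is immediate if $r_i\ge2L$. Otherwise, the angle $\alpha$ between $p_i$ and $b$ satisfies $\sin\alpha=\|p_i-b\|\sin\theta_i(0,b)/L\le1/2$, which leaves two cases.

- If $\alpha\ge5\pi/6$, then (A2) gives $p_i^Tx\le r_i\|x\|/2$. Hence $\|p_i-x\|\ge(r_i+\|x\|)/2$.
- If $\alpha\le\pi/6$, the triangle $0,b,p_i$ has an angle larger than $\pi/2$ at $b$. Thus $p_i^Tb>L^2$, and $\|p_i-x\|\ge L/2\ge(r_i+\|x\|)/6$.

Integrating the angular speed along $[0,p]$, for $p\in B_a\setminus\{0\}$, now gives

$$\theta_i(0,p)=\int_0^1\frac{r_i\|p\|\operatorname{sn}(p_i,p)}{\|p_i-tp\|^2}\,dt\le36\int_0^1\frac{r_i\|p\|\operatorname{sn}(p_i,p)}{(r_i+t\|p\|)^2}\,dt=36s_i(p).$$

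Let $\rho=\|p\|\le L$. Since $w_i$ is increasing, the triangle inequality for $\operatorname{sn}$ yields

$$s_i(p)\le s_i(b)+w_i(\rho)\operatorname{sn}(p,b),\qquad w_i(\rho)\operatorname{sn}(p,b)\le s_i(p)+s_i(b).$$

The second inequality and (A3) imply $\|w(\rho)\|\operatorname{sn}(p,b)\le2R$. The first then gives

$$\theta_i(0,p)\le36\,\theta_i(0,b)+36\,w_i(\rho)\operatorname{sn}(p,b)\le36\,\theta_i(0,b)+72R\,v_i(\rho).\tag{A4}$$

If $\theta_i(0,b)>1/6$, then $36\,\theta_i(0,b)>\pi$. So (A4) holds for every sensor.

*(i)* First group the points with $\|w(\rho)\|\le1/2$. For them, $\rho\le r_i$ for all $i$, so $\rho/(2r_i)\le w_i(\rho)\le\rho/r_i$ and

$$v_i(\rho)\le2r_i^{-1}\Big(\sum_jr_j^{-2}\Big)^{-1/2}.$$

Group the other points by the dyadic interval containing $\|w(\rho)\|\in(1/2,\sqrt n]$. If $\rho_*$ is the largest radius in such a group, then $v_i(\rho)\le2v_i(\rho_*)$ throughout it.

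In each of these $O(\ln(2n))$ groups, $v(\rho)$ is thus dominated coordinatewise by a single vector of norm two. By (A4), each group has $V\le360R$. The point $a$ forms one further group.

*(ii)* Number the sensors so that $r_1\le r_2\le\cdots$. Then $w_1\ge w_2\ge\cdots$, so $v_i(\rho)\le i^{-1/2}$ for every $\rho$. By (A4), the quantity $F_i^a=\max_{p\in B_a}\theta_i(a,p)$ exceeds $\tau/5$ for at most $CR^2/\tau^2$ indices. The same holds for $F_i^b$ and for $\theta_i(a,b)$. Now use $V_i(B)\le\theta_i(a,b)+2F_i^a+2F_i^b$.

*(iii)* If $B$ is the union of sets $A_j$ and $q_j\in A_j$, then

$$V_i(B)\le2\sum_j\big(V_i(A_j)+\theta_i(q_1,q_j)\big).\tag{A5}$$

It therefore suffices to bound $V$ on each of a bounded number of parts. Let $\delta$ be the common distance from $o$, and split $B\setminus\{o\}$ into a bounded number of parts of Euclidean diameter at most $\delta$.

Apply the construction above to one part. The triangle $0,b,o$ is isosceles with base $L\le\delta$, so $\operatorname{sn}(o,b)\ge\sqrt3/2$. Since $\|o\|\ge L$, we also have $w_i(L)\operatorname{sn}(o,b)\le s_i(o)+s_i(b)$. By (A3), $\|w(L)\|\le3R$. The first inequality in (A4), with $w_i(\rho)\le w_i(L)$, gives $V\le CR$ on each half of the part.

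*(iv)* For $\rho\le L$ and $r_i\ge r$, we have $(1+L/r)^{-1}\rho/r_i\le w_i(\rho)\le\rho/r_i$. Thus $v(\rho)$ is dominated by a single vector of norm $1+L/r$, and (A4)–(A5) apply. If $B$ is collinear, monotonicity gives $V_i(B)=\theta_i(a,b)$. ∎

### A.2 Proof of Proposition 1

By Lemmas 1(i) and B2, $\Omega_n$ has type $(C\ln n,\nu)$. By Lemmas 1(iv) and B2, the restricted set in (ii) has type $(C(1+L/r)^\nu,\nu)$. Both assertions follow from Lemma B3(ii). ∎

### A.3 Proof of Theorem 1

Write $\Lambda=\Lambda_n(p^o,\delta)$ and define $\beta>0$ by $1-4\beta=1/(1+\eta)$. Then

$$\ln n\le e^{(1-4\beta)\Lambda}.\tag{A6}$$

By enlarging the final constant $C$, we may assume that $\Lambda$ is large in terms of $\eta$ and $g$.

**Step 1: reduction to a finite set.** Apply Proposition 1(i) with $x=\Lambda$. Outside an event of probability $Ce^{-\Lambda}$, every $p$ with $Y(\Delta(p))\ge-1$ satisfies $D_n(p,p^o)<R$, where $R=C_0\sqrt\Lambda$ and $C_0$ depends only on $g$.

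Consider the admissible points with $\|p-p^o\|\ge\delta$ and $D_n(p,p^o)<R$. Those for which $[p^o,p]$ contains no sensor are dense among them. By continuity and monotone convergence, it suffices to prove

$$\mathbb P\Big(\max_{p\in B}Y(\Delta(p))>-2\Big)\le Ce^{-c\Lambda}\tag{A7}$$

uniformly over finite sets $B$ of such points.

For $p\in B$, let $p'\in[p^o,p]$ be at distance $\delta$ from $p^o$, and let $B'$ be the set of these points. With representatives in $(-\pi,\pi)$, the angle $\Delta_i(p')$ lies between $0$ and $\Delta_i(p)$. Take $\tau$ from Lemma B1(ii), and define

$$S=\{i:V_i(B\cup\{p^o\})>\tau\},\qquad t_i(p)=\begin{cases}\Delta_i(p),&i\in S,\\ \Delta_i(p'),&i\notin S.\end{cases}$$

Lemma 1(ii) gives $|S|\le CR^2$.

**Step 2: the intermediate vectors $t(p)$.** For the sensors in $S$, the set $B\cup\{p^o\}$ has $V\le\pi|S|^{1/2}\le CR$. For the other sensors, $B'\cup\{p^o\}$ has $V\le CR$ by Lemma 1(iii). Apply Lemma B2 to both groups. The set $\{0\}\cup t(B)$, whose diameter is at most $2R$, is then a union of at most $C\epsilon^{-2\nu}$ sets of diameter at most $2\epsilon R$, for every $0<\epsilon\le1$. This count does not involve $n$.

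Use Lemma B3(i) with $x=\gamma\Lambda$, where $\gamma>0$ is small in terms of $\beta$ and $g$. With probability at least $1-2e^{-\gamma\Lambda}$,

$$\max_{p\in B}Z(t(p))\le CR\sqrt{1+\gamma\Lambda}\le\beta\Lambda .$$

Also $\mathbb EY(t(p))\le-K_n(p^o,p')\le-\Lambda$. On this event, therefore,

$$Y(t(p))\le-(1-\beta)\Lambda\quad\text{for all }p\in B.\tag{A8}$$

**Step 3: the remainder on a net.** Put $W(p)=Y(\Delta(p))-Y(t(p))$. Independence and Lemma B1(ii) give

$$\mathbb Ee^{W(p)}=\prod_{i\notin S}\mathbb E\,\frac{g(\varepsilon_i-\Delta_i(p))}{g(\varepsilon_i-\Delta_i(p'))}\le1 .$$

For a small $\epsilon$ chosen below, split $B$ into $N\le C\epsilon^{-\nu}\ln n$ cells of diameter at most $\epsilon R$. Choose a representative in each cell. By Markov's inequality and (A6), with probability at least $1-C\epsilon^{-\nu}e^{-\beta\Lambda}$, every representative $q$ satisfies

$$W(q)\le(1-3\beta)\Lambda.\tag{A9}$$

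**Step 4: oscillation within cells.** By Lemma B1(i) and the Cauchy–Schwarz inequality, $\mathbb EY(\Delta(p))$ varies by at most $C\epsilon R^2$ on a cell. Each cell has type $(C\ln n,\nu)$, and $\epsilon R\ge1$ for large $\Lambda$. Lemma B3(i), with $x=\Lambda$, bounds the oscillation of $Z(\Delta(p))$ on every cell by

$$C\epsilon R\sqrt{\ln(C\ln n)+\Lambda}\le C\epsilon\Lambda,$$

except with probability $2Ne^{-\Lambda}\le C\epsilon^{-\nu}e^{-4\beta\Lambda}$.

Choose $\epsilon$, depending only on $\beta$ and $g$, so that the total oscillation is at most $\beta\Lambda$. Adding this to (A8) and (A9) gives $Y(\Delta(p))\le-\beta\Lambda\le-2$ throughout $B$. This proves (A7). ∎

### A.4 Proof of Theorem 2

We first analyze one array. Place $m$ sensors at $[-j/m,0]^T$, $j=1,\dots,m$, and let $\mathbb P_*$ be the law of the data when all true bearings are zero. With $\mathcal I=\int(g')^2/g$, set

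$$\lambda=(1-\eta/2)\ln\ln m,\qquad M=\ln m,\qquad N=\Big\lfloor\frac{\ln m}{12\ln M}\Big\rfloor .$$

For $k=1,\dots,N$, define

$$x_k=m^{-3/4}M^k,\qquad h_k=\Big(\frac{2\lambda}{\mathcal Imx_k}\Big)^{1/2},\qquad q_k=[x_k,\ h_kx_k]^T .$$

Then $x_k\le m^{-2/3}$, $mx_k\ge m^{1/4}$, and $h_k\to0$ uniformly.

**Lemma A1.** *As $m\to\infty$, with estimates uniform in $k$:*

*(i) $\mathrm{TV}\big(N^{-1}\sum_k\mathbb P_{q_k},\mathbb P_*\big)\to0$.*

*(ii) $\max_k\ln(d\mathbb P_{q_k}/d\mathbb P_*)\to\infty$ in $\mathbb P_*$-probability.*

*(iii) $K_m(q_k,p)\ge(1-o(1))\lambda$ uniformly over admissible $p$ with $\|p\|\ge m^{-3/5}$.*

*(iv) The root CRLB at $q_k$ is $O(x_k/\sqrt\lambda)$.*

*Proof.* Fix $k$ and write $h=h_k$, $\mu=mx_k$. The bearing of $q_k$ at sensor $j$ is $\alpha_j=\arctan(h/(1+j/\mu))$. By Lemma B1(i), uniformly in $j$,

$$\kappa(\alpha_j)=(1+o(1))\,\frac{\lambda}{\mu(1+j/\mu)^2}.\tag{A10}$$

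The blocks $J_k=\{j:\mu M^{-1/2}<j\le\mu M^{1/2}\}$ are disjoint for different $k$. Compare (A10) with $\int_0^\infty(1+t)^{-2}dt=1$. Its sum over $J_k$ is $(1+o(1))\lambda$, and its sum outside $J_k$ is $O(\lambda M^{-1/2})=o(1)$.

(i) Let $Q_k$ be the law with true bearings $\alpha_j$ on $J_k$ and zero elsewhere. Pinsker's inequality gives $\mathrm{TV}(Q_k,\mathbb P_{q_k})=o(1)$. The ratios $L_k=dQ_k/d\mathbb P_*$ are independent under $\mathbb P_*$.

Under $Q_k$, the variable $\ln L_k$ has mean $(1+o(1))\lambda$. Its variance is $O(\lambda)$ because $\ln g$ is Lipschitz. For $T=(\ln m)^{1-\eta/4}$, Chebyshev's inequality gives $Q_k(L_k>T)\to0$. Since $T/N\to0$, Lemma B4 proves (i).

(ii) The same mean and variance estimates show that $\ln(d\mathbb P_{q_k}/d\mathbb P_*)>\lambda/2$ with $\mathbb P_{q_k}$-probability $1-o(1)$. Hence the maximum over $k$ exceeds $\lambda/2$ with probability $1-o(1)$ under the mixture. By (i), this also holds under $\mathbb P_*$.

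(iii) Let $\psi=|\arg p|$. For $j\le\mu M^{1/2}$ we have $j/m<\|p\|$, and therefore $\psi/2\le|f_j(p)|\le\psi$.

Suppose first that $\psi\le hM^{-1/8}$. For $j\le\mu M^{1/16}$ we have $\alpha_j\ge hM^{-1/16}/3$, so $\theta_j(q_k,p)\ge(1-o(1))\alpha_j$. By (A10), these sensors contribute at least $(1-o(1))\lambda$.

Suppose instead that $\psi>hM^{-1/8}$. For $\mu M^{1/2}/2<j\le\mu M^{1/2}$ we have $\alpha_j\le2hM^{-1/2}$, so $\theta_j(q_k,p)\ge hM^{-1/8}/3$. These sensors contribute at least $c\mu h^2M^{1/4}\ge c\lambda M^{1/4}$.

(iv) In the coordinates $(\ln x,\ln y)$, the gradient of $f_j$ at $q_k$ is $(1+o(1))\,h\,[-(1+j/\mu)^{-2},\ (1+j/\mu)^{-1}]^T$. By Riemann sums, the Fisher information matrix in these coordinates is

$$2\lambda\left(\begin{bmatrix}1/3&-1/2\\-1/2&1\end{bmatrix}+o(1)\right).$$

The displayed constant matrix is positive definite, and both coordinates of $q_k$ are at most $x_k$. This proves (iv). ∎

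For the two arrays, take

$$\mathcal Q^-=\{q_k-[1,0]^T:k\le N\},\qquad\mathcal Q^+=-\mathcal Q^-,\qquad\mathcal Q=\mathcal Q^-\cup\mathcal Q^+.$$

Each source is within $2m^{-2/3}$ of its tip $[\pm1,0]^T$. A point at distance at least $n^{-1/2}$ from the source is therefore at distance at least $m^{-3/5}$ from that tip. Lemma A1(iii) gives (3), and Lemma A1(iv) gives the CRLB statement.

At the opposite array, the bearings of the $k$-th source differ from those of the origin by at most $h_kx_k$. This contributes a divergence $O(mh_k^2x_k^2)=O(\lambda x_k)=o(1)$. By Lemma A1(i), the uniform mixtures over $\mathcal Q^-$ and over $\mathcal Q^+$ are both within $o(1)$ of $\mathbb P_0$ in total variation.

The events $\{\operatorname{dist}(\widehat p,\mathcal Q^-)<1/2\}$ and $\{\operatorname{dist}(\widehat p,\mathcal Q^+)<1/2\}$ are disjoint. Their probabilities under the respective mixtures thus sum to at most $1+o(1)$, which proves (4). ∎

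### A.5 Proof of Theorem 3

If (5) fails for some pair, then $K_n(p,q)$ is bounded, and (2) excludes consistency at both points. For sufficiency, let $\mathcal Z\subset\mathbb R^2$ be the set of subsequential limits of the sensor sequence.

**Case 1: $\mathcal Z$ contains noncollinear points $z_1,z_2,z_3$.** Fix a subsequence of sensors converging to each $z_j$. Let $\widehat u_j$ be the unit vector along the sum of $[\cos a_i,\sin a_i]^T$ over its indices $i\le n$, and put $\Pi_j=I_2-\widehat u_j\widehat u_j^T$.

We have $\mathbb E\cos\varepsilon_1>0$ and $\mathbb E\sin\varepsilon_1=0$. So the strong law gives $\widehat u_j\to(p^o-z_j)/\|p^o-z_j\|$ whenever $p^o\ne z_j$. In all cases, $\Pi_j(p^o-z_j)\to0$. At least two of the vectors $p^o-z_j$ are linearly independent, so the smallest eigenvalue of $\sum_j\Pi_j$ is eventually bounded away from zero. Hence

$$\Big(\sum_j\Pi_j\Big)^{-1}\sum_j\Pi_jz_j\to p^o\quad\text{almost surely}.$$

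**Case 2: $\mathcal Z$ is contained in a line $\mathcal L$.** Cover $\Omega$ by

$$F_0=\Omega\cap\mathcal L,\qquad F_k=\{p\in\Omega:\|p\|\le k,\ \operatorname{dist}(p,\mathcal L)\ge1/k\},\quad k\ge1 .$$

For $k\ge1$, only finitely many indices have $p_i$ within $1/(2k)$ of $F_k$. Apply Lemma 1(i) to those sensors and Lemma 1(iv) to the others. For $F_0$, use the collinear case of Lemma 1(iv). By Lemma B2, each $F_k\cup\{p^o\}$ has type $(H_k,2\nu)$, with $H_k$ independent of $n$ and $p^o$.

Apply Lemma B3(ii) to each set with $x+k$ in place of $x$. With probability at least $1-Ce^{-x}$, for all $p\in\Omega$,

$$\ell_n(p)-\ell_n(p^o)\le\operatorname{pen}(p)+Cx-cD_n(p,p^o)^2,\qquad\operatorname{pen}(p)=\min_{k:\,p\in F_k}C(\ln H_k+k).$$

Let $\widehat p_n$ maximize $\ell_n-\operatorname{pen}$ to within one. It can be chosen measurably from countable dense subsets of the $F_k$. On the event above, $cD_n(\widehat p_n,p^o)^2\le\operatorname{pen}(p^o)+Cx+1$. Thus $K_n(p^o,\widehat p_n)$ is bounded in probability.

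For all but countably many $\delta>0$, the circle of radius $\delta$ about $p^o$ contains no sensor. On it, the continuous functions $K_n(p^o,\cdot)$ increase pointwise to infinity by (5), and hence uniformly by compactness. By (A1), $\Lambda_n(p^o,\delta)\to\infty$. Therefore $\mathbb P(\|\widehat p_n-p^o\|\ge\delta)\to0$. ∎

### A.6 Proof of Theorem 4

*(i)* By Theorem 1 and the Borel–Cantelli lemma, it suffices to show that $\liminf_n\Lambda_n(p^o,\delta)/n>0$ for every $\delta>0$.

Otherwise, along a subsequence, $K_n(p^o,p^o+\rho_nu_n)=o(n)$ for some $\rho_n\ge\delta$ and unit vectors $u_n$. Pass to a further subsequence on which $u_n\to u$ and the empirical sensor measures converge vaguely to a finite measure $\mu$. Choose $t\in(0,\delta)$ so that the circle of radius $t$ about $p^o$ contains no sensor and $q=p^o+tu$ is not an atom of $\mu$.

Put $q_n=p^o+tu_n$. By (A1), $K_n(p^o,q_n)=o(n)$. For every $r>0$,

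$$\limsup_n\frac1n\sum_{i\le n}\theta_i(q,q_n)\le\pi\,\mu\{z:\|z-q\|\le r\},$$

and the right side tends to zero with $r$. Since $\kappa$ is Lipschitz, $K_n(p^o,q)=o(n)$ along the subsequence. This contradicts the hypothesis.

*(ii)* We add sensors in stages. Let $u_k=[\cos(1/k),\sin(1/k)]^T$. Stage $k$ consists of $(1+j/m_k)u_k$, $j=1,\dots,m_k$, in this order. Put $n_k=m_1+\dots+m_k$.

Suppose that the earlier stages are fixed. They contribute at most $Cn_{k-1}$ in absolute value to any log-likelihood difference. Consider the contribution of stage $k$ to $\ell_{n_k}(p)-\ell_{n_k}(0)$.

- Its supremum over $\|p\|\le1/2$ is bounded in probability, uniformly in $m_k$, by Proposition 1(ii).
- Its supremum over the open unit disc tends to infinity in probability as $m_k\to\infty$, by Lemma A1(ii) after a rigid motion.

We can therefore choose $m_k\ge k^3$ so large that

$$\mathbb P_0\big(\|\widehat p_{n_k}^{\rm ML}\|>\tfrac12\big)\ge1-\frac1k,\qquad\omega_n\le\frac{n}{(k+1)^5}\quad\text{for all }n\ge n_k .$$

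It remains to check the growth of $K_n(p,q)$ for fixed distinct $p,q\in\Omega$. Constants may now depend on this pair. Let $\phi$ be the signed distance to the line through $p$ and $q$. Then

$$\theta_i(p,q)\ge\frac{\|p-q\|\,|\phi(p_i)|}{\|p-p_i\|\,\|q-p_i\|}\ge c|\phi(p_i)|.$$

The function $t\mapsto\phi([\cos t,\sin t]^T)$ vanishes to order at most two at zero. Hence $|\phi(u_k)|\ge ck^{-2}$ for large $k$. Since $m_k\ge k^3$, a bound of this form also holds at the first sensor of stage $k$, for all $k>k_0$.

Every arithmetic progression satisfies $\sum_{j=1}^J\phi_j^2\ge J\phi_1^2/4$, as minimizing over its increment shows. Apply this to each complete or partial stage. For $n_{k-1}<n\le n_k$, we obtain $K_n(p,q)\ge c(n-n_{k_0})/k^4$, whereas $\omega_n\le n/k^5$. ∎

### A.7 Proof of Theorem 5

*(i)* For doubled angles, every finite set has $V\le\pi\sqrt n$. By Lemma B2, $\Omega_n$ has type $(Cn^{\nu/2},\nu)$. Lemma B3(ii) then gives $\widetilde K_n(p^o,\widehat p_n^{\rm ML})\le C(\ln n+x)$ with probability at least $1-Ce^{-x}$. Take $x$ to be a small multiple of $\widetilde\Lambda_n(p^o,\delta)$.

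*(ii)* Put $\lambda=(1-\eta/2)\ln n$, $m=\lceil\lambda/\widetilde\kappa(\pi)\rceil$ and $N=\lfloor n/(2m)\rfloor$. Choose $N$ distinct sites in $[3/4,1]\times\{0\}$, together with their negatives. Place $m$ sensors at each site and any remaining sensors at the origin.

For each site $s$, let $q_s=s+[0,y]^T$. As $y\downarrow0$, its doubled bearings tend to $\pi$ at $s$ and to zero at all other sensors. Choose $y\le1/n$ so small that all of them are within $1/n$ of these limits, and let $\mathcal Q$ be the set of the $q_s$.

Let $Q_s$ be the law with the limiting bearings, and $\mathbb P_*$ the law with all doubled bearings zero. Pinsker's inequality gives $\mathrm{TV}(\mathbb P_{q_s},Q_s)=O(n^{-1/2})$. The ratios $dQ_s/d\mathbb P_*$ are independent under $\mathbb P_*$. Under $Q_s$, the logarithm of the corresponding ratio has mean $\lambda+O(1)$ and variance $O(\lambda)$. Lemma B4 with $T=n^{1-\eta/4}$ shows that the mixtures over the left sites and over the right sites are both within $o(1)$ of $\mathbb P_*$. This gives (4) as in Section A.4.

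Now let $\|p-q_s\|\ge n^{-1/3}$, and let $y_p$ be the second coordinate of $p$. If $|y_p|\le\|p-s\|/\ln n$, the doubled bearing of $p$ at $s$ is $o(1)$. That site then contributes $(1-o(1))\lambda$ to $\widetilde K_n(q_s,p)$. Otherwise, every sensor satisfies

$$|2f_i(p)|\ge2|\sin f_i(p)|\ge\frac{2\|p-s\|}{(\|p-s\|+2)\ln n}\ge\frac{cn^{-1/3}}{\ln n}.$$

The $n-m$ sensors away from $s$ then contribute at least $cn^{1/3}/(\ln n)^2\ge\lambda$. ∎

### A.8 Proof of Theorem 6

*(i)* For two admissible points, let $\alpha_i$ and $\beta_i$ be the absolute azimuth and elevation differences at sensor $i$. Their spatial angle satisfies

$$\beta_i\le\theta_i\le\alpha_i+\beta_i .$$

Use the pseudometric $(\sum_i(\alpha_i^2+\beta_i^2))^{1/2}$, whose square is comparable to $K_n$. A set of diameter at most $R$ has spatial $D_n$-diameter at most $2R$. Its horizontal projection has planar $D_n$-diameter at most $R$.

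Apply Lemmas 1(i) and B2 in both dimensions and intersect the covers. The planar cover controls the $\alpha_i$ and the spatial cover controls the $\beta_i$. The admissible set therefore has type $(C(\ln n)^2,2\nu)$. Lemma B3(ii) gives $K_n(p^o,\widehat p_n^{\rm ML})\le C(\ln\ln n+x)$ with probability at least $1-Ce^{-x}$. Take $x$ to be a small multiple of $\Lambda_n(p^o,\delta)$.

*(ii)* All sources in $\mathcal Q$ have zero elevation at every sensor, so (4) is unchanged. Let $q\in\mathcal Q$ and $\|p-q\|\ge n^{-1/2}$. If $p_{1:2}$ is at distance at least $m^{-3/5}$ from the tip next to $q$, the azimuths give (3) by Lemma A1(iii).

Otherwise, $p$ is at distance at least $n^{-1/2}/2$ from the plane $z=0$. The $\lfloor\sqrt m\rfloor$ sensors nearest that tip are within horizontal distance $2m^{-1/2}$ of $p$. They see $p$ at an elevation of absolute value at least $c$, so $K_n(q,p)\ge c\sqrt m$. ∎

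## Appendix B: Auxiliary results

**Lemma B1.** *Under Assumption 1, with $\mathcal I=\int(g')^2/g$:*

*(i) The function $\kappa$ is even and nondecreasing on $[0,\pi]$, and $\kappa(t)\sim\mathcal It^2/2$ as $t\to0$. Moreover,*

$$c|t|^2\le\kappa(t)\le C|t|^2,\qquad|\kappa(s)-\kappa(t)|\le C|s-t|(|s|+|t|).$$

*(ii) There is $\tau\in(0,\pi)$ such that $\mathbb E[g(\varepsilon_1-t)/g(\varepsilon_1-s)]\le1$ whenever $t\in[-\tau,\tau]$ and $s$ lies between $0$ and $t$.*

*Proof.* Both $g$ and $\ln g-\ln g(\pi)$ are positive mixtures of indicators of arcs centered at zero. The overlap of two arcs is nonincreasing in the distance between their centers. So $\int g(x)\ln g(x-t)\,dx$ is nonincreasing on $[0,\pi]$, and $\kappa$ is nondecreasing. The rest of (i) holds because $\kappa$ is smooth, even and positive away from zero, with $\kappa(0)=0$ and $\kappa''(0)=\mathcal I>0$.

The expectation in (ii) equals $\Phi(s,t-s)$, where

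$$\Phi(u,v)=\int\frac{g(x+u)\,g(x-v)}{g(x)}\,dx.$$

We have $\Phi(u,0)=\Phi(0,v)=1$ and $\partial_u\partial_v\Phi(0,0)=-\mathcal I$. Integrating the mixed derivative gives $\Phi(u,v)\le1$ for small $u,v$ with $uv\ge0$. ∎

**Lemma B2.** *There are absolute constants $C,\nu$ such that, for any sensors in $\mathbb R^2$ or $\mathbb R^3$ and any $0<\epsilon\le1$, every finite set $A$ containing no sensor is a union of at most $C\epsilon^{-\nu}$ sets of $D_n$-diameter at most $\epsilon V(A)$. The same holds in the plane when $D_n$ and $V$ are defined from doubled bearings.*

*Proof.* We use [17, Theorem 2.6.7]: for any probability measure $Q$, a VC-subgraph class with envelope $F$ is covered by $C\epsilon^{-\nu}$ balls of $L^2(Q)$-radius $\epsilon\|F\|_{L^2(Q)}$, where $C,\nu$ depend only on the VC dimension.

Let $u(z,p)=(p-z)/\|p-z\|$ and fix $q\in A$. For each coordinate $j$, the subgraphs of the functions $z\mapsto u_j(z,p)-u_j(z,q)$ are fibers of one fixed semialgebraic set. Their VC dimension is therefore bounded by an absolute constant [18]. On the sensors, $F(p_i)=V_i(A)$ is an envelope.

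Apply the cited theorem with the empirical sensor measure, and intersect the covers over $j$. The claim follows after rescaling $\epsilon$, since $\theta_i(p,p')\le\frac\pi2\|u(p_i,p)-u(p_i,p')\|$. For doubled bearings, replace $u$ by its square as a complex number. ∎

**Lemma B3.** *Under Assumption 1, let $H\ge2$ and $x\ge0$. The constants below may also depend on $\nu$.*

*(i) Suppose that a finite set $\mathcal T\subset\mathbb T^n$ has diameter at most $R$ and, for each $0<\epsilon\le1$, is a union of at most $H\epsilon^{-\nu}$ sets of diameter at most $\epsilon R$. Then, with probability at least $1-2e^{-x}$,*

$$\max_{s,t\in\mathcal T}|Z(s)-Z(t)|\le CR\sqrt{\ln H+x}.$$

*(ii) If $\mathcal T$ contains zero and has type $(H,\nu)$, then, with probability at least $1-Ce^{-x}$,*

$$Y(t)\le C(\ln H+x)-c\|t\|^2\quad\text{for all }t\in\mathcal T.$$

*Both statements remain true if $Y$ also includes real coordinates with a fixed Gaussian noise density.*

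*Proof.* The $i$-th summand of $Y(s)-Y(t)$ is bounded by $C|s_i-t_i|$. For a Gaussian coordinate, the centered summand is $(s_i-t_i)\varepsilon_i/\sigma_e^2$. By Hoeffding's lemma, $Z(s)-Z(t)$ has sub-Gaussian norm at most $C\|s-t\|$.

For such a process, Dudley's tail bound [19, Theorem 8.1.6] states that the oscillation is at most

$$C\Big(\int_0^R\sqrt{\ln N(r)}\,dr+R\sqrt x\Big)$$

with probability at least $1-2e^{-x}$, where $N(r)$ is the covering number at radius $r$. Substituting $N(r)\le H(R/r)^\nu$ proves (i).

For (ii), continuity and separability reduce the claim to finite sets. Put $b=\ln H+x$ and $R_j=2^j\sqrt b/\gamma$ for $j\ge0$, where $0<\gamma\le1/2$. Apply (i) to $\mathcal T\cap\{\|t\|\le R_j\}$, with $4^jb$ in place of $x$. Except with probability $\sum_j2e^{-4^jb}\le Ce^{-x}$, we obtain $Z\le C\gamma R_j^2$ on each of these sets. Hence

$$Z(t)\le C\gamma(R_0^2+4\|t\|^2)\quad\text{for all }t\in\mathcal T.$$

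Since $\mathbb EY(t)\le-c\|t\|^2$, a sufficiently small $\gamma$ proves (ii). ∎

**Lemma B4.** *Let $L_1,\dots,L_N$ be independent, nonnegative and of mean one under $\mathbb P_*$, and let $dQ_k=L_k\,d\mathbb P_*$. For every $T>0$,*

$$\mathrm{TV}\Big(\frac1N\sum_kQ_k,\ \mathbb P_*\Big)\le\max_kQ_k(L_k>T)+\frac12\sqrt{T/N}.$$

*Proof.* Let $\bar L$ be the average of the $L_k$, and $\bar L'$ the average of the $L_k\mathbf 1_{\{L_k\le T\}}$. The variance of $\bar L'$ is at most $T/N$, and $\mathbb E_*(\bar L-\bar L')\le\max_kQ_k(L_k>T)$. Thus $\mathbb E_*|\bar L-1|\le\sqrt{T/N}+2\max_kQ_k(L_k>T)$. ∎
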